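# THE WEIGHTS REMEMBER: THE BIT COST OF ADAMW MOMENT HISTORIES UNDER BATCH REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many bits a checkpoint must spend on AdamW's two moments when its reader has the current weights and can reevaluate minibatch gradients, but does not know the initial weights. We assume exact arithmetic, free shared randomness, $\beta_1\le\beta_2$, $\beta_2\ge1/2$, mild weight decay, and Lipschitz gradients of possibly nonconvex losses. The cost depends on $\kappa=\eta\Phi/(1-\beta_2)$. Here $\eta$ is the learning rate, and $\Phi$ measures how the gradient, scaled by a floor on Adam's denominators, responds to weight noise. Below an absolute threshold on $\kappa$, the weights alone suffice to recover both moments to relative root-mean-square error $2^{-\ell}$. Above a second absolute threshold, for $\ell\ge14$ and runs longer than the replay window, the worst-case cost for $d$ parameters is
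$$\Theta\big(\ell\,\min\{d,\ \kappa^2\ell\}\big)\ \text{bits}.$$
The constants are absolute, though large. The cost therefore stops growing with model size at fixed $\kappa$, and its order does not depend on $\beta_1$. The dimension-free upper bound uses only the last $O(\ell/(1-\beta_2))$ batches, which is the optimal order. The lower bound holds even if the first moment is saved exactly.

## 1 INTRODUCTION

An AdamW checkpoint holds three vectors of equal length: the weights $\theta$, the first moment $m$, and the second moment $v$ (Kingma & Ba, 2015; Loshchilov & Hutter, 2019). It also holds a data cursor, from which the recent minibatches can be regenerated.

Those minibatches almost determine the moments. If we knew the recent weights, we could recompute the recent gradients and average them. Conversely, if we knew the recent gradients, we could undo the updates and obtain the recent weights. A checkpoint without moments supplies neither, so the reconstruction is circular. We ask: *when can this circle be closed from the weights alone, and how much must be stored when it cannot?*

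Anonymous (2026) studies which moment a checkpoint should keep. That work identifies *history coverage*, the control of $m$ by a $v$ that has seen the same gradients, and supports keeping $v$ and resetting $m$. The policy removes one third of the payload and, under local regularity, perturbs the loss by $O(\eta)$. Its information bounds exclude replay and supply gradients independently of the weights. Other recent methods keep a constant number of bits per parameter (Lin & Sun, 2026; Zhang et al., 2026). We allow replay, let gradients depend on the weights, and optimize over all encodings.

Under the assumptions of Section 2, we prove three results.

- **The order of the optimal cost.** Outside a fixed interval of $\kappa$, upper and lower bounds match in dimension, accuracy, learning rate, curvature, and both decay parameters (Section 3).
- **A recovery rule with dimension-free storage.** REPLAY alternates between the two halves of the circle. At small learning rates it needs only the weights. At any learning rate, $O(\kappa^2\ell^2)$ further bits make it converge (Sections 4–5).
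- **An obstruction carried by the second moment.** Different runs can reach identical weights and first moments on identical batches. Separating their second moments can require as many bits as the upper bound spends, up to a constant (Section 6).

## 2 Checkpoints with Batch Replay

**Training.** Let $G_k:\mathbb R^d\to\mathbb R^d$ be the gradient map of update $k$, including its batch, randomness, and clipping. Starting from arbitrary $\theta_0$ and $m_0=v_0=0$, AdamW computes
$$
\begin{aligned}
g_k&=G_k(\theta_{k-1}),& m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,& v_k&=\beta_2v_{k-1}+b\,g_k^2,\\
u_k&=\frac{A_km_k}{\sqrt{v_k}+e_k},& \theta_k&=(1-\omega_k)\theta_{k-1}-u_k.
\end{aligned}\tag{1}
$$
Vector operations are coordinatewise, and
$$b=1-\beta_2,\qquad A_k=\eta_k\frac{\sqrt{1-\beta_2^k}}{1-\beta_1^k},\qquad e_k=\epsilon\sqrt{1-\beta_2^k},\qquad\omega_k=\eta_k\lambda .$$
Throughout,
$$0\le\beta_1\le\beta_2,\qquad \tfrac12\le\beta_2<1,\qquad \epsilon>0,\qquad 0\le\eta_k\le\eta,\qquad 0\le\omega_k\le b/20 .$$

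The *memory length* $M$ is the least integer with $\beta_2^M\le1/4$. Since $M-1<(\ln4)/b$,
$$2\le M\le 2/b,\qquad \beta_2^{M-1}>\tfrac14,\qquad\beta_2^M>\tfrac18,\qquad A_k^2\le\tfrac43\eta^2\quad(k>M).\tag{2}$$
For a target error $\delta=2^{-\ell}<1$, put $N=\lceil2\ell\rceil+2$. The checkpoint is taken at a time $t\ge(N+1)M$.

**Regularity.** Fix positive scales $S=\operatorname{diag}(s)$ and write $F_k=S^{-1}G_k$. Norms are Euclidean. A run is *admissible* if it satisfies two conditions.

- **(A1)** $\|S^{-1}g_k\|\le\Gamma$ for $k\le t$, and $\sqrt{v_k}+e_k\ge s$ for $M<k\le t$.
- **(A2)** For $M<k\le t$, the map $F_k$ is $L$-Lipschitz with $L\le\Phi$, and for every $\sigma>0$,
$$\mathbb E_{\zeta\sim\mathcal N(0,I)}\|F_k(\theta_{k-1}+\sigma\zeta)-F_k(\theta_{k-1})\|^2\le\sigma^2\Phi^2.\tag{3}$$

The floor $s=\epsilon/2$ is always valid, and a larger floor gives a smaller $\Phi$. The floor and Lipschitz conditions are global Euclidean counterparts of Equation 59 in Anonymous (2026). We assume no convexity, stability, or statistical model for the batches.

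One can always take $\Phi=\sqrt d\,L$. For quadratic losses, $\Phi$ is the largest Frobenius norm of a scaled batch Hessian. For a softmax head on fixed features with a scalar floor, $\Phi^2$ grows at most logarithmically with the vocabulary. Appendix A proves these bounds and one for general smooth losses.

**Schemes.** The hyperparameters, $t$, $S$, $\Gamma$, $L$, $\Phi$, and $\delta$ are public. A writer observes the run and stores $\theta_t$ together with a prefix-free binary message. A reader receives both and may evaluate the maps $G_k$. The two share a random string, independent of the run, which is not charged. The reader does not know $\theta_0$; this rules out retraining from the start.

On every admissible run, the reader must return $(\widehat m,\widehat v)$ with
$$\mathbb E\Big[\|S^{-1}(\widehat m-m_t)\|^2+\|S^{-1}(\sqrt{\widehat v}-\sqrt{v_t})\|^2\Big]\le\delta^2\Gamma^2.\tag{4}$$
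The cost of a scheme is its largest expected message length over admissible runs. For given $d,\beta_1,\beta_2,\eta,\Phi,\delta$, let $B^*$ be the optimal cost under the worst choice of the remaining public data.

## 3 The Bit Cost of the Two Moments

**Theorem 1 (bit cost).** *In the setting of Section 2, let $\kappa=\eta\Phi/(1-\beta_2)$ and $\ell\ge14$. There are absolute constants $c,c'>0$ such that:*

1. *if $\kappa\le1/250$, then $B^*=0$;*
2. *for every $\kappa$, $\ B^*\le c'\,\ell\min\{d,\kappa^2\ell\}$;*
3. *if $\kappa\ge2^{10}$, then $B^*\ge c\,\ell\min\{d,\kappa^2\ell\}$, even if the reader is also given $m_t$ exactly.*

**Reading the formula.** During one memory length, the weights can lose information in about $\kappa^2$ directions. The second moment retains that information and forgets it at a constant number of bits per memory length. About $\ell$ such periods are therefore visible at accuracy $2^{-\ell}$. Each can use different directions, and a typical direction needs order $\ell$ bits. This gives $\kappa^2\ell^2$, until the directions exhaust the model.

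Theorem 1 follows from Theorems 2 and 3 below, together with direct quantization (Appendix D.4).

## 4 History Coverage over an Interval

At a single update, coverage gives
$$m_k^2\le Cv_k,\qquad C=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)},\tag{5}$$
for every gradient sequence (Anonymous, 2026, Equations 6 and 8). This constant diverges as $\beta_2\to1$ at fixed $\beta_1$, so it would not give the uniform order in Theorem 1. However, $v_k$ also covers the recent *history* of $m$, with an absolute constant.

**Lemma 1 (interval coverage).** *Let $I$ consist of $M$ consecutive updates ending at $\tau$. For every scalar gradient sequence and every $k\in I$,*
$$b\sum_{i\in I,\ i\le k}m_i^2\le4v_k.\tag{6}$$
*For two scalar sequences $g,\widehat g$ and $s>0$, put $D_k=\max\{\sqrt{v_k}+e_k,s\}$ and define $\widehat D_k$ likewise. Then*
$$\sum_{k\in I}\Big(\frac{\widehat m_k}{\widehat D_k}-\frac{m_k}{D_k}\Big)^2\le\frac{100}{s^2}\sum_{k\le\tau}\beta_2^{\tau-k}(\widehat g_k-g_k)^2.\tag{7}$$

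The sequences in Equation 7 need not be close or bounded. Recovery can therefore start from an empty history. Appendix B gives the proof.

## 5 Recovery by Repeated Replay

### 5.1 The recovery rule

Divide the past into blocks $I_j=\{t-(j+1)M+1,\dots,t-jM\}$, with $I_0$ the most recent. **REPLAY** starts from $\widehat g_k=0$ for all $k$. Pass $n=0,\dots,N-1$ has three steps.

1. **Accumulate.** Form $\widehat m_k,\widehat v_k$ from $\widehat g$, and set $\widehat u_k=A_k\widehat m_k/\max\{\sqrt{\widehat v_k}+e_k,s\}$.
2. **Rewind.** Set $\widehat\theta_t=\theta_t$ and $\widehat\theta_{k-1}=(\widehat\theta_k+\widehat u_k)/(1-\omega_k)$.
3. **Reevaluate.** For $k\in I_0\cup\dots\cup I_n$, replace $\widehat g_k$ by $G_k(\widehat\theta_{k-1}+c_k)$.

The output is the moment pair of the final $\widehat g$ at time $t$. Both moments come from one gradient sequence, so they satisfy Equation 5. In the *weights-only* version, all corrections $c_k$ are zero.

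**Corrections from stored bits.** At large learning rates, step 3 can amplify the error in $\widehat\theta$. Few bits cannot make this $d$-dimensional error small. They can instead exchange it for nearly isotropic noise, to which Equation 3 limits the gradient's response. The error also varies slowly within a block, so one sketch of its time frequencies serves all $M$ updates.

Index block $j$ by $k=t-jM-i$, where $0\le i<M$. Use the cosine basis
$$\varphi_0=1,\qquad \varphi_f(i)=\sqrt2\cos\frac{\pi f(i+1/2)}M\quad(1\le f<M),$$
and the frequency probabilities
$$w_f=\frac1{(f+1)(f+2)}\quad(f<M-1),\qquad w_{M-1}=\frac1M .$$
For pass $n$ and block $j\le n$, set
$$P=\lceil3\cdot10^6\kappa^2\rceil,\qquad Q=Q_{n,j}=216\,\frac{\eta\Gamma}{b}\,2^{(j-n)/2}.$$
For $r=1,\dots,P$, take fresh independent shared samples $f_r\sim w$, $z_r\sim\mathcal N(0,I)$, and $U_r\sim\mathrm{Unif}[0,1)$. For any weight path $x$, define
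$$T_r(x)=\frac1{Qw_{f_r}M}\sum_{i=0}^{M-1}\varphi_{f_r}(i)\,\langle z_r,x_{t-jM-i-1}\rangle,\qquad K_r(x)=\lfloor T_r(x)+U_r\rfloor .$$
The message encodes the integers $K_r(\theta)$ of the true path. The reader uses
$$a_r=Q\Big(K_r(\theta)-U_r+\tfrac12-T_r(\widehat\theta)\Big),\qquad c_k=\frac1P\sum_{r=1}^Pa_r\varphi_{f_r}(i)z_r.\tag{8}$$

### 5.2 Accuracy, storage, and continuation

**Theorem 2 (recovery).** *On every admissible run, REPLAY uses the last $NM\le(4\ell+6)/b$ batches and $MN(N+1)/2$ gradient evaluations.*

1. *If $\eta L\le b/250$, the weights-only version satisfies Equation 4.*
2. *For every $\eta$, the corrected version satisfies Equation 4. A writer that simulates the reader can encode its message in at most $3PN(N+1)/2$ expected bits.*
3. *A writer that only accumulates inner products during training, and evaluates no extra gradients, can encode the same integers in at most $(N+3)PN(N+1)/2$ expected bits.*

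Appendix C shows that each pass halves the bound on the mean squared gradient error in every block. When $C\le8$, the floor in step 1 can be omitted, and neither party needs to know $S$. This covers $\beta_1=\beta_2$ and the pairs $(0.9,0.95)$ and $(0.9,0.99)$.

**Corollary 1 (continuation).** *Suppose the floor and Lipschitz conditions also hold for the next $H$ updates. Let $\theta^R$ follow ordinary AdamW from the state recovered under Theorem 2, using its own gradients. Then*
$$\Big(\mathbb E\max_{0\le i\le H}\|\theta^R_{t+i}-\theta_{t+i}\|^2\Big)^{1/2}\le\frac{6\sqrt C}{b}\,\eta\,\delta\,\Gamma\,e^{3\sqrt C\eta LH}.\tag{9}$$

Fix the betas, $L$, $\Gamma$, and any $\alpha>0$, and take $\delta=\eta^\alpha$. For small $\eta$, a weights-only checkpoint then tracks uninterrupted training within $O(\eta^{1+\alpha})$ for $O(1/\eta)$ updates. The price is $O(\log^2(1/\eta))$ replayed gradients. For comparison, the $O(\eta)$ guarantee of Anonymous (2026, Proposition 2) stores twice as much, but needs no replay and only local regularity.

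## 6 History That the Weights Cannot Reveal

**Theorem 3 (necessary bits and batches).** *Fix hyperparameters as in Section 2, with constant learning rate $\eta$, and let $S=(\epsilon/2)I$. Each statement below holds for a suitable $\Gamma$, with $L=\Phi$.*

1. *Let $\kappa\ge2^{10}$ and $\ell\ge14$. Even if the reader knows $m_t$ and all the maps $G_k$, every scheme costs at least*
$$\frac\ell8\,\min\Big\{d,\ \big\lfloor(\kappa/2^{10})^2\big\rfloor\,\lfloor\ell/10\rfloor\Big\}\ \text{bits}.\tag{10}$$
2. *If the reader can evaluate $G_k$ only for $k>t-W$, where $W\le t-M$, every scheme costs at least $d(\ell-bW-3)$ bits. This holds for every $\Phi\ge0$.*

**Hiding a number in the denominator.** The gradient pair $(h,-\beta_1h)$ enlarges $v$ and returns $m$ to zero, an observation used by Anonymous (2026, Appendix C.7). We follow many such pairs with a constant gradient. The distance then traveled depends on $h$ through the denominator. We choose the losses so that this distance exactly cancels the initial position, which erases $h$ from both $\theta$ and $m$. Repeating the construction on fresh coordinates gives part 1 (Appendix D).

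**Replay is necessary.** By part 2, storing less than one bit per parameter requires $W>(\ell-4)/b$. The window in Theorem 2 thus has the optimal order.

## 7 Related Work

**Checkpoint state.** The question, the coverage viewpoint, and the cancelling gradient pair come from Anonymous (2026). Theorem 1 complements its minimax comparison of the two moments: with gradient feedback and replay, the second moment's memory still sets the worst-case cost. Quantization and joint pruning shrink the stored tensors (Dettmers et al., 2022; Li et al., 2024). Zhang et al. (2026) certify the first update after restoring 8-bit codes. Lin & Sun (2026) find empirically that 0.46 bits per parameter removes most of the training delay caused by a lost optimizer shard. We know of no earlier dimension-free upper bound, or matching lower bound, for the moments of first-order AdamW.

**Removing optimizer memory.** For small steps, heavy-ball momentum is attracted to a manifold on which it is a function of the weights (Kovachki & Stuart, 2021). Cattaneo & Shigida (2025a) approximate AdamW by a memoryless iteration with $O(\eta^2)$ error. Cattaneo & Shigida (2025b) give an exact memoryless form of minibatch heavy ball under a sharp step-size bound. Our weights-only regime is an algorithmic AdamW counterpart of these results, and its iteration is of Lyapunov–Perron type. The main new content lies beyond that regime, where the weights no longer determine the moments. Maclaurin et al. (2015) reverse momentum training from its full final state. Cai et al. (2026) regenerate moments from random states for zeroth-order gradients.

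**Sketching with side information.** Equation 8 builds on the Gaussian reconstruction of Yue et al. (2023), who bound communication in distributed optimization by a Hessian trace. It also uses subtractive dithering (Schuchman, 1964) and the principle of coding against the decoder's side information (Wyner & Ziv, 1976). The idea that few observations can determine a dissipative trajectory goes back to Foias & Prodi (1967). Summed bounds on Adam's normalized updates, related to Lemma 1, appear in Défossez et al. (2022) and Xie & Li (2024).

## 8 Conclusion

Given the weights and recent batches, the worst-case information left in AdamW's moments is governed by $\eta\Phi/(1-\beta_2)$. It vanishes when this number is small. When it is large, the cost is quadratic in it until the model dimension is exhausted.

The result determines orders of growth and is not a ready checkpoint format. Its constants are large, the reader uses $O(NM)$ vectors of scratch space, and we have not measured $\Phi$ for language models. Rarely updated coordinates can force a small floor $s$ and hence a large $\Phi$. The lower bound uses designed, time-varying losses with gradients of order $\epsilon$, so typical runs may be cheaper. The location of the transition between $\kappa=1/250$ and $\kappa=2^{10}$ remains open.

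## AI USE STATEMENT

An AI system (Claude) developed the results and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Section 2 states the assumptions, and Appendices A–D contain the proofs.

## A Bounds on Noise Sensitivity

**Dominated curvature.** Suppose $\|F_k(x)-F_k(y)\|\le\|B_k(x-y)\|$ for matrices $B_k$. Since $\mathbb E\|B_k\zeta\|^2=\|B_k\|_F^2$, condition (A2) holds with $\Phi=\max_k\|B_k\|_F$. This includes quadratic losses and the choice $B_k=LI$.

**Smooth losses.** Suppose $F_k$ is $C^2$, and that everywhere
$$\|F_k\|\le\Lambda_0,\qquad\|\nabla F_k\|_F\le\Lambda_1,\qquad\Big\|\sum_i\partial_i^2F_k\Big\|\le\Lambda_2 .$$
Apply the Gaussian Poincaré inequality $\operatorname{Var}f(\zeta)\le\mathbb E\|\nabla f(\zeta)\|^2$ to each coordinate. The total variance of $F_k(x+\sigma\zeta)$ is then at most $\sigma^2\Lambda_1^2$.

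The bias $\|\mathbb EF_k(x+\sigma\zeta)-F_k(x)\|$ is at most $2\Lambda_0$. By Itô's formula it is also at most $\sigma^2\Lambda_2/2$. Its square is bounded by the product of these two estimates, so (A2) holds with $\Phi^2=\Lambda_1^2+\Lambda_0\Lambda_2$.

**Softmax heads.** Consider mean cross-entropy with $V$ classes, fixed batch features $x_1,\dots,x_n$, and $S=s_0I$. Put $\Sigma=\frac1n\sum_ix_ix_i^\top$. Let a weight change $Z$ change the predicted distributions by $p_i'-p_i$.

The softmax Jacobian maps $y$ to a vector of $\ell_1$ norm $\sum_ap_a|y_a-\langle p,y\rangle|\le\|y\|_\infty$. Hence $\|p_i'-p_i\|\le\|Zx_i\|_\infty$, and the squared gradient change satisfies
$$\Big\|\frac1n\sum_i(p_i'-p_i)x_i^\top\Big\|_F^2\le\frac{\|\Sigma\|_{\rm op}}n\sum_i\|Zx_i\|_\infty^2 .$$
This gives $L\le\|\Sigma\|_{\rm op}/s_0$. Jensen's inequality and $\mathbb Ee^{\zeta_a^2/4}=\sqrt2$ give $\mathbb E\max_{a\le V}\zeta_a^2\le4\ln(2V)$. Thus (A2) holds for this batch with
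$$\Phi^2=4\ln(2V)\,\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma/s_0^2 .$$

## B Interval Coverage

**Proof of Equation 6.** Let $k_0=\min I$. Jensen's inequality gives
$$m_i^2\le(1-\beta_1)\sum_{a\le i}\beta_1^{i-a}g_a^2 .$$
Sum over $k_0\le i\le k$. The coefficient of $g_a^2$ is at most $\beta_1^{(k_0-a)_+}\le\beta_2^{(k_0-a)_+}$. Its coefficient in $v_k/b$ is
$$\beta_2^{k-a}\ge\beta_2^{k-k_0}\beta_2^{(k_0-a)_+}\ge\tfrac14\beta_2^{(k_0-a)_+},$$
by Equation 2. Comparing coefficients proves the claim.

**Proof of Equation 7.** Dividing the gradients and $e_k$ by $s$, assume $s=1$. Let $Z_k$ be the left side of Equation 6, with $Z_{k_0-1}=0$. Then $D_k^2\ge\max\{Z_k/4,1\}$. Comparing a right-endpoint sum with the integral of a nonincreasing function gives
$$b\sum_{k\in I}\frac{m_k^2}{D_k^4}\le\sum_{k\in I}\frac{Z_k-Z_{k-1}}{\max\{Z_k/4,1\}^2}\le\int_0^\infty\frac{dx}{\max\{x/4,1\}^2}=8.\tag{11}$$
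The same bound holds for $\widehat g$.

The difference sequence $\widehat g-g$ has first moment $\widehat m_k-m_k$ and second moment
$$\rho_k^2=b\sum_{a\le k}\beta_2^{k-a}(\widehat g_a-g_a)^2 .$$
Equation 6, applied to this sequence, gives $b\sum_{k\in I}(\widehat m_k-m_k)^2\le4\rho_\tau^2$. The reverse triangle inequality and Equation 2 give
$$|\widehat D_k-D_k|\le|\sqrt{\widehat v_k}-\sqrt{v_k}|\le\rho_k\le2\rho_\tau\qquad(k\in I).$$

When $\widehat D_k\le D_k$, use the identity
$$\frac{\widehat m_k}{\widehat D_k}-\frac{m_k}{D_k}=\frac{\widehat m_k-m_k}{D_k}+\frac{\widehat m_k(D_k-\widehat D_k)}{\widehat D_kD_k}.\tag{12}$$
Otherwise exchange the two sequences. (Both splittings also appear in Zhang et al., 2026.) In either case,
$$\Big|\frac{\widehat m_k}{\widehat D_k}-\frac{m_k}{D_k}\Big|\le|\widehat m_k-m_k|+2\rho_\tau\max\Big\{\frac{|m_k|}{D_k^2},\frac{|\widehat m_k|}{\widehat D_k^2}\Big\}.$$
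By Minkowski's inequality and Equation 11, the left side has $(b\sum_{k\in I}|\cdot|^2)^{1/2}$ norm at most $2\rho_\tau+2\rho_\tau\sqrt{16}=10\rho_\tau$. Squaring and dividing by $b$ proves Equation 7. ∎

**Omitting the floor.** Suppose the true denominators satisfy $\sqrt{v_k}+e_k\ge1$, and take $\widehat D_k=\sqrt{\widehat v_k}+e_k$. Equations 5 and 12 bound the difference by $|\widehat m_k-m_k|+2\sqrt C\rho_\tau$. Since $bM\le2$, its norm is at most $(2+2\sqrt{2C})\rho_\tau$. For $C\le8$ this is at most $10\rho_\tau$, so Equation 7 still holds.

## C Analysis of REPLAY

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $\Delta_k=S^{-1}(\widehat g_k-g_k)$, with $\Delta_k=0$ for $k\le0$, and define the vector $\rho_k=(b\sum_{a\le k}\beta_2^{k-a}\Delta_a^2)^{1/2}$. We prove by induction that after $n$ passes,
$$\mathbb E\|\Delta_k\|^2\le2^{j-n}\Gamma^2\qquad\text{for all }j\ge0,\ k\in I_j.\tag{13}$$
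For $n=0$ this is (A1).

### C.1 From gradient error to path error

Put $\xi_k=\theta_{k-1}-\widehat\theta_{k-1}$. Within block $j$, its cosine coefficients are
$$y_f=\frac1M\sum_{i=0}^{M-1}\varphi_f(i)\,\xi_{t-jM-i}.$$

**Lemma 2 (path error).** *Assume Equation 13. For $0\le j<N$, let $R=Q_{n,j}/9=24\eta\Gamma2^{(j-n)/2}/b$. The path computed in pass $n$ satisfies*
$$\max_{k\in I_j}\|\xi_k\|_{L^2}\le6R,\qquad\sum_f\frac{\mathbb E\|y_f\|^2}{w_f}\le Q_{n,j}^2.\tag{14}$$

*Proof.* Block $j+a$ has total weight at most $\beta_2^{aM}\le4^{-a}$ in $\rho_{t-jM}^2$. Therefore
$$\mathbb E\|\rho_{t-jM}\|^2\le\sum_{a\ge0}4^{-a}2^{j+a-n}\Gamma^2=2^{j-n+1}\Gamma^2.\tag{15}$$
By (A1), the floor does not change the true updates in $I_j$. Sum Equation 7 over coordinates and use Equation 2:
$$M\sum_{k\in I_j}\mathbb E\|u_k-\widehat u_k\|^2\le\frac2b\cdot\frac{4\eta^2}3\cdot\frac{100}b\cdot2^{j-n+1}\Gamma^2\le R^2.\tag{16}$$
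In particular, $\sum_{k\in I_j}\|u_k-\widehat u_k\|_{L^2}\le R$.

Subtracting the two backward recurrences gives $\xi_{t+1}=0$ and
$$(1-\omega_k)\xi_k=\xi_{k+1}+u_k-\widehat u_k.\tag{17}$$
Since $M\omega_k\le1/10$, the product of the factors $(1-\omega_k)^{-1}$ over a block is at most $10/9$. Block $j-1$ has $R/\sqrt2$ in place of $R$. Induction on $j$ thus gives the first claim:
$$\|\xi_k\|_{L^2}\le\tfrac{10}9\big(6R/\sqrt2+R\big)\le6R .$$

Equation 17 also reads $\xi_k-\xi_{k+1}=\omega_k\xi_k+u_k-\widehat u_k$. With Equation 16, this gives
$$\Big(M\sum_{k\in I_j}\mathbb E\|\xi_k-\xi_{k+1}\|^2\Big)^{1/2}\le0.6R+R .$$
The $\varphi_f$ are orthonormal under the uniform distribution on $\{0,\dots,M-1\}$. They are eigenvectors of the path Laplacian, with eigenvalues $4\sin^2(\pi f/2M)\ge4f^2/M^2$. Hence
$$\sum_ff^2\,\mathbb E\|y_f\|^2\le\frac M4\sum_{k\in I_j}\mathbb E\|\xi_k-\xi_{k+1}\|^2\le0.64R^2 .$$
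Finally, $\|y_0\|_{L^2}\le6R$, $1/w_0=2$, and $1/w_f\le6f^2$ for $f\ge1$. The sum in Equation 14 is therefore at most $(72+3.84)R^2\le(9R)^2$. ∎

### C.2 From path error to gradient error

**Lemma 3 (corrected query).** *Assume Equation 13. In pass $n$, for $j\le n$ and $k\in I_j$,*
$$\|F_k(\widehat\theta_{k-1}+c_k)-F_k(\theta_{k-1})\|_{L^2}\le5\Phi Q/\sqrt P .$$

*Proof.* Write $k=t-jM-i$. Condition on the earlier passes, which fix the $y_f$. Put $Y=\sum_f\|y_f\|^2/w_f$. Let $\bar y_r$ be the unit vector along $y_{f_r}$, or a fixed unit vector if $y_{f_r}=0$, and let $\alpha_r=\langle z_r,\bar y_r\rangle$.

The rounding error $\chi_r=\frac12-\operatorname{frac}(T_r(\theta)+U_r)$ is uniform on $(-\frac12,\frac12]$ and independent of $(f_r,z_r)$. By linearity of $T_r$,
$$a_r=\alpha_r\|y_{f_r}\|/w_{f_r}+Q\chi_r .$$

Draw independent standard normal scalars $\alpha_r'$ and set $z_r'=z_r+(\alpha_r'-\alpha_r)\bar y_r$. This resamples the component of $z_r$ along $\bar y_r$. Thus $z_r'$ is standard Gaussian and independent of $(f_r,\alpha_r,\chi_r)$. The query point differs from $\theta_{k-1}$ by
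$$c_k-\xi_k=\underbrace{\frac1P\sum_ra_r\varphi_{f_r}(i)z_r'}_{\psi_1}+\underbrace{\frac1P\sum_ra_r\varphi_{f_r}(i)(\alpha_r-\alpha_r')\bar y_r-\xi_k}_{\psi_2}.$$

Given all $(f_r,\alpha_r,\chi_r)$, the vector $\psi_1$ is $\mathcal N(0,\sigma^2I)$ with $\sigma^2=P^{-2}\sum_ra_r^2\varphi_{f_r}(i)^2$. Since $\varphi_f^2\le2$,
$$\mathbb E\sigma^2\le\frac2P\Big(Y+\frac{Q^2}{12}\Big).$$

The summands in $\psi_2$ are independent, with mean $\sum_f\varphi_f(i)y_f=\xi_k$. Using $\mathbb E[\alpha_r^2(\alpha_r-\alpha_r')^2]=4$ and $\mathbb E(\alpha_r-\alpha'_r)^2=2$,
$$\mathbb E\|\psi_2\|^2\le\frac2P\Big(4Y+\frac{Q^2}6\Big).$$

Now average over the earlier passes, where $\mathbb EY\le Q^2$ by Lemma 2. Apply Equation 3 to $\psi_1$, conditionally on $\sigma$, and the Lipschitz bound to $\psi_2$. The total error is at most
$$\Phi\big(\sqrt{13/6}+\sqrt{25/3}\big)Q/\sqrt P\le5\Phi Q/\sqrt P.\qquad∎$$

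### C.3 Proof of Theorem 2

**Induction.** Assume Equation 13 and run pass $n$. For $j>n$, the estimates remain zero, so $\|\Delta_k\|^2\le\Gamma^2\le2^{j-n-1}\Gamma^2$.

For $j\le n$, the weights-only version has error at most
$$6LR=144\,\frac{\eta L}b\,2^{(j-n)/2}\Gamma$$
by Lemma 2. By Lemma 3, the corrected version has error at most
$$\frac{1080\kappa}{\sqrt P}\,2^{(j-n)/2}\Gamma .$$
Under the respective hypotheses, both are at most $\frac58\,2^{(j-n)/2}\Gamma$. Since $(5/8)^2<1/2$, Equation 13 holds for $n+1$.

**Output error.** After $N$ passes, Jensen's inequality and $\beta_1^M\le1/4$ give
$$\mathbb E\|S^{-1}(\widehat m_t-m_t)\|^2\le\sum_{j\ge0}4^{-j}2^{j-N}\Gamma^2=2^{1-N}\Gamma^2 .$$
The reverse triangle inequality and Equation 15 give
$$\mathbb E\|S^{-1}(\sqrt{\widehat v_t}-\sqrt{v_t})\|^2\le\mathbb E\|\rho_t\|^2\le2^{1-N}\Gamma^2 .$$
The sum is at most $\delta^2\Gamma^2$. There are $N(N+1)/2$ pairs $(n,j)$, each using $M$ gradient evaluations and, in the corrected version, $P$ integers.

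**Compact encoding.** Since $\mathbb E\lfloor x+U\rfloor=x$ and the floor is monotone,
$$\mathbb E\big|\lfloor x+U\rfloor-\lfloor x'+U\rfloor\big|=|x-x'| .$$
Equation 14 gives $\mathbb E(T_r(\theta)-T_r(\widehat\theta))^2\le1$. Therefore $\mathbb E|K_r(\theta)-K_r(\widehat\theta)|\le1$. The writer stores this difference in unary, with a stop bit and a sign, using at most three expected bits. The reader decodes one pass at a time, so it knows $\widehat\theta$ when needed.

**Encoding without gradients.** The path $\theta^\circ$ of pass 0 is just $\theta_t$ with weight decay undone. Lemma 2 for pass 0 and the relation $Q_{0,j}=2^{n/2}Q_{n,j}$ give
$$\mathbb E|K_r(\theta)-K_r(\theta^\circ)|\le2^{n/2}.$$
The signed gamma code stores an integer $x$ in at most $2\log_2(|x|+1)+2$ bits (Elias, 1975). By Jensen's inequality, each difference takes at most $n+4\le N+3$ expected bits. ∎

### C.4 Proof of Corollary 1

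Extend the final $\widehat g$ by $\widehat g_k=G_k(\theta^R_{k-1})$ for $k>t$. Let $E_k=\max_{t\le a\le k}\|\theta^R_a-\theta_a\|$, so $E_t=0$. The recurrence for $\rho_k^2$ gives
$$\|\rho_k\|\le\beta_2^{(k-t)/2}\|\rho_t\|+LE_{k-1}.$$
Apply Equation 5 to $\widehat g$ and to $\widehat g-g$. Equation 12 then bounds the update error by $2\sqrt CA_k\|\rho_k\|\le3\sqrt C\eta\|\rho_k\|$. Thus
$$E_k\le(1+3\sqrt C\eta L)E_{k-1}+3\sqrt C\eta\,\beta_2^{(k-t)/2}\|\rho_t\| .$$
Unroll this inequality, using $\sum_{i\ge1}\beta_2^{i/2}\le2/b$ and $\|\rho_t\|_{L^2}\le\delta\Gamma$. ∎

## D Lower Bounds

Scaling the gradients and $\epsilon$ together leaves the weights unchanged, so take $\epsilon=1$ and $S=I/2$. For $k>M$ we have $1/2\le e_k\le1$ and $A_k\ge\eta/2$. In particular, the floor in (A1) holds.

### D.1 An entropy bound

We use the Shannon lower bound (Cover & Thomas, 2006). Draw an admissible run at random so that all the reader's inputs, except the message and shared randomness, are constant. Suppose $n$ coordinates $X$ of $S^{-1}\sqrt{v_t}$ are independent and uniform on intervals of lengths $\lambda_1,\dots,\lambda_n$. Suppose also that $\Gamma^2\le4n$.

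Let $\widehat X$ be the reader's estimate and $\mathsf h$ denote differential entropy. The expected length $B$ of a prefix-free message is at least its entropy given the shared randomness. Since that randomness is independent of $X$,
$$B\ge I(X;\widehat X)\ge\mathsf h(X)-\mathsf h(X-\widehat X).$$
Equation 4 gives $\mathbb E\|X-\widehat X\|^2\le4n\delta^2$. Gaussians maximize entropy under this constraint, so $\mathsf h(X-\widehat X)\le\frac n2\log_2(8\pi e\delta^2)$. Hence
$$B\ge\sum_{i=1}^n\big(\ell+\log_2\lambda_i-3.05\big).\tag{18}$$

### D.2 Proof of Theorem 3, part 1

Choose positive integers $p,J$ with
$$p\le(\kappa/2^{10})^2,\qquad J\le\ell/10,\qquad pJ\le d .$$
Form disjoint groups $j=0,\dots,J-1$ of $p$ coordinates each. All other coordinates have zero weights and gradients.

**Prescribed histories.** Give each coordinate of group $j$ its own hidden value $h\in[1/2,1]$. Its gradient is zero outside the $3M$ updates ending at $t-3jM$. These updates all come after time $M$ and have two phases.

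- *Loading* consists of $M$ repetitions of the pair $(h,-\beta_1h)$.
- *Drift* consists of $M$ gradients equal to $-1$.

After loading, $m=0$ and $v=\gamma h^2$, where
$$\gamma=b(\beta_2+\beta_1^2)\sum_{i<M}\beta_2^{2i}\ge\frac{\beta_2(1-\beta_2^{2M})}{1+\beta_2}\ge\frac14 .$$
At drift step $i$,
$$m=-(1-\beta_1^i),\qquad v=\beta_2^i\gamma h^2+1-\beta_2^i\le1,\qquad\frac{d\sqrt v}{dh}=\frac{\beta_2^i\gamma h}{\sqrt v}\ge\frac{\beta_2^i}8.\tag{19}$$

**Monotone updates.** Let $u_k(h)$ be the update generated by this history. Every $u_k$ is nondecreasing in $h$. During loading, it is either zero or of the form $a_1h/(a_2h+e_k)$ with $a_1,a_2>0$. Afterwards, its numerator is nonpositive and independent of $h$, while its denominator increases with $h$.

At drift step $i$, Equation 19 and $\sqrt v+e_k\le2$ give
$$u_k'(h)\ge\frac\eta2\,(1-\beta_1^i)\,\frac{\beta_2^i}8\cdot\frac14\ge\frac\eta{64}(1-\beta_2^i)\beta_2^i .$$
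With $\mu=\beta_2^M\le1/4$,
$$\sum_{i=1}^M(1-\beta_2^i)\beta_2^i=\frac{\beta_2(1-\mu)}b\Big(1-\frac{\beta_2(1+\mu)}{1+\beta_2}\Big)\ge\frac1b\cdot\frac12\cdot\frac34\cdot\frac38\ge\frac1{8b}.$$
The drift derivatives therefore sum to at least $\eta/(512b)$.

**Losses that realize every history.** Define positions backward by
$$x_t(h)=0,\qquad x_{k-1}(h)=\frac{x_k(h)+u_k(h)}{1-\omega_k}.$$
At each loading step $k$,
$$x_{k-1}'(h)\ge\sum_{a=k}^tu_a'(h)\ge\frac\eta{512b}.$$
Thus $x_{k-1}$ has an inverse with Lipschitz constant $512b/\eta$. Extend the inverse by constants outside its interval.

At a loading step, let the corresponding coordinate of $G_k$ be this inverse, multiplied by $1$ or $-\beta_1$ as prescribed. At all other steps, let it be the prescribed constant. Each $G_k$ is separable and continuous, so it is the gradient of a loss.

These maps do not depend on the hidden values. By induction on $k$, AdamW started at $x_0(h)$ generates the prescribed gradients and follows $x_k(h)$. Every such run ends at $\theta_t=0$ with the same $m_t$.

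**Admissibility.** At most one group is active at any update, so (A1) holds with $\Gamma=2\sqrt p$. The separable map $F_k=2G_k$ has at most $p$ nonconstant coordinates, each with Lipschitz constant $2^{10}b/\eta$. Condition (A2) follows from $2^{10}b\sqrt p/\eta\le\Phi$.

**Hidden information.** For a coordinate in group $j$, Equations 2 and 19 give
$$\frac{d(2\sqrt{v_t})}{dh}\ge2\cdot\frac{\beta_2^M}8\cdot\beta_2^{3jM/2}\ge2^{-5-5j}.$$
Its range therefore contains an interval of length $2^{-6-5j}$. Choose the hidden values independently so that each $2\sqrt{v_t}$ is uniform on such an interval. Equation 18 with $n=pJ$ gives
$$B\ge pJ\Big(\ell-6-\tfrac52(J-1)-3.05\Big)\ge pJ\Big(\tfrac34\ell-7\Big)\ge\frac{pJ\ell}4,$$
where we used $J\le\ell/10$ and $\ell\ge14$.

Let $p_0=\lfloor(\kappa/2^{10})^2\rfloor$ and $J_0=\lfloor\ell/10\rfloor$. Take $p=\min\{d,p_0\}$ and $J=\min\{J_0,\lfloor d/p\rfloor\}$. Then $pJ\ge\frac12\min\{d,p_0J_0\}$, which proves Equation 10. ∎

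### D.3 Proof of Theorem 3, part 2

Draw $h$ uniformly from $[0,1]^d$. Set $G_k\equiv h$ for $k\le t-W$ and $G_k\equiv0$ afterwards. The updates do not depend on the weights, so $\theta_0$ can be chosen to give $\theta_t=0$. These runs are admissible for every $\Phi\ge0$, with $\Gamma=2\sqrt d$, and the reader sees only zero maps. Moreover,
$$2\sqrt{v_t}=2\beta_2^{W/2}\sqrt{1-\beta_2^{t-W}}\;h .$$
Since $t-W\ge M$ and $\beta_2\ge4^{-b}$, each coordinate is uniform on an interval of length at least $\sqrt3\,2^{-bW}$. Equation 18 gives $B\ge d(\ell-bW-3)$. ∎

### D.4 Proof of Theorem 1

Part 1 follows from Theorem 2, part 1, because $L\le\Phi$.

For part 2, assume $\kappa>1/250$. Then $P=O(\kappa^2)$ and $N=O(\ell)$, so Theorem 2 gives $B^*=O(\kappa^2\ell^2)$. Alternatively, (A1) places $(S^{-1}m_t,S^{-1}\sqrt{v_t})$ in the ball of radius $\sqrt2\,\Gamma$ in $\mathbb R^{2d}$. This ball has a $\delta\Gamma$-net with at most $(1+2\sqrt2/\delta)^{2d}$ points. Storing the index of a nearest point takes at most $2d(\ell+2)+1$ bits, and setting negative root coordinates to zero cannot increase the error. The cheaper of the two schemes gives the stated bound.

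Part 3 follows from Equation 10 and the inequality $\lfloor x\rfloor\ge x/2$ for $x\ge1$. ∎
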